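# A short proof of sample-and-hold stabilization under bounded noise via non-smooth control Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Osinenko, Yaremenko and Malaniya treats sampled feedback computed from the inf-convolution of a locally Lipschitz control Lyapunov function. Under bounded noise, and a smallness condition on the noise, the sampling time and the optimization error, it gives explicit ultimate bounds on the state, almost surely and on average. The original proof has twenty-six lemmas. We give a self-contained proof from one estimate over a sampling interval and one scalar recursion, each used for both bounds. The almost sure radius is unchanged, and the mean radius is no larger. The printed statement needs two corrections, and examples show that it is false without them. The overshoot radius must bound a sublevel set of the inf-convolution, as it does in the original proof. Existence and uniqueness of solutions require regularity of the noise coefficient.

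## I. Introduction

Many controllable systems admit no continuous stabilizing state feedback [1]. Clarke, Ledyaev, Sontag and Subbotin [2] showed that they can still be practically stabilized by a feedback that is computed from the inf-convolution of a non-smooth control Lyapunov function and held constant between samples. Robustness of sampled feedback was studied further in [3], and inexact optimization in [4], [5].

For stochastic systems, sampled stabilization in mean was treated in [6], mainly for smooth Lyapunov functions. The non-smooth case with bounded noise was worked out by Osinenko, Yaremenko and Malaniya [7, Theorem 1]. Their theorem is the subject of this paper, and theirs is the only earlier proof of it that we know.

That proof builds decay margins by induction over a sequence of annuli. It then establishes, in turn, entrance into a target ball, boundedness at the sampling times, and boundedness between them. For expected values, the decay estimate and these three steps are derived again.

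**Contribution.** We prove the theorem, with the two corrections explained in Section IV, by a shorter route.

- A scalar recursion (Lemma 2) gives entrance and ultimate boundedness together, at all times, both pathwise and in mean. Its decay margin comes from compactness, so the induction over annuli disappears. It takes the place of Lemmas 10–14, 17–19 and 23–26 of [7].
- The decay estimate (Lemma 1) is derived once, in mean. A single path is a special case. No second-moment inequality is needed.

The argument also covers a vanishing radial growth bound at the limiting radius, a case that Lemmas 18, 19 and 26 of [7] exclude.

Several ingredients are borrowed. The proximal calculation in Lemma 1 and the distinction between small and large sampled states go back to [2] and are used in [4], [6], [7]. The radii, the comparison of iterates in Appendix A and the use of envelopes with Jensen's inequality come from [7]. Lyapunov inequalities in maximum form are standard in discrete-time stability theory; see, e.g., [8]. No result of these papers is assumed.

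**Table of notation**

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\mathcal B_s$ | Euclidean or operator norm; closed ball of radius $s$ about $0$ |
| $a_+$ | $\max\{a,0\}$ |
| $\mathcal K_\infty$ | Increasing homeomorphisms of $\mathbb R_+=[0,\infty)$ |
| $\mathcal D_wL(x)$ | $\liminf_{\theta\downarrow0}\,(L(x+\theta w)-L(x))/\theta$ |
| $\overline{\mathrm{co}}$ | Closed convex hull |
| $\breve\alpha$, $\hat\alpha$ | Lower convex and upper concave envelopes of $\alpha$ |
| $\circ^l h$ | $l$-th iterate of $h$ |

**Structure of the paper.** Section II sets up the definitions, Section III states the theorem, and Section IV justifies the corrections. The proof is in the appendix and does not depend on Section IV.

## II. Preliminaries

Fix a sampling time $\delta>0$ and consider

$$
\dot X_t=f(X_t,U_t)+\sigma(X_t,U_t)Z_t,\qquad X_0=x_0,\qquad U_t=\mu(X_{k\delta})\ \text{ on }[k\delta,(k+1)\delta). \tag{1}
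$$

Here $X_t\in\mathbb R^n$ and $U_t\in\mathbb U\subseteq\mathbb R^m$. The noise $Z$ is a jointly measurable $\mathbb R^d$-valued process with $\|Z_t\|\le\bar Z$ and $\mathbb E\|Z_t\|\le\bar\mu$ for all $t$. If the first bound holds only on almost every path, we discard the other paths. Solutions are understood pathwise, in the sense of Carathéodory. Statements about expectations presuppose, as in [7], that each $X_t$ is a random vector.

**Definition 1.** The origin is *semi-asymptotically stable in probability in $R$ until $r$* if $\limsup_{t\to\infty}\|X_t\|\le r$ almost surely for every $x_0\in\mathcal B_R$. It is *semi-asymptotically stable on average in $R$ until $r$* if $\limsup_{t\to\infty}\mathbb E\|X_t\|\le r$ for every $x_0\in\mathcal B_R$.

**Definition 2.** A *control Lyapunov function* is a function $L$ for which there are $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ such that, for all $x$,

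$$
\alpha_1(\|x\|)\le L(x)\le\alpha_2(\|x\|),\qquad \inf_{w\in\overline{\mathrm{co}}f(x,\mathbb U)}\mathcal D_wL(x)\le-\alpha_3(\|x\|). \tag{2}
$$

We use the following bounds, for $x,x'\in\mathcal B_s$ and $u\in\mathbb U$:

$$
\begin{aligned}
&\|f(x,u)\|\le\bar f(s), &&\|f(x,u)-f(x',u)\|\le \mathrm{Lip}_f(s)\|x-x'\|,\\
&\|\sigma(x,u)\|\le\bar\sigma(s), &&|L(x)-L(x')|\le \mathrm{Lip}_L(s)\|x-x'\|.
\end{aligned}\tag{3}
$$

The four bounding functions are non-decreasing and upper semicontinuous, and hence right-continuous.

For a fixed $\lambda>0$, the inf-convolution of $L$ is

$$
V(x):=\min_{p\in\mathbb R^n}\Big(L(p)+\frac{\|x-p\|^2}{2\lambda^2}\Big). \tag{4}
$$

The minimum is attained because $L$ is continuous and non-negative. Fix any $\beta_1,\beta_2\in\mathcal K_\infty$ with $\beta_1(\|x\|)\le V(x)\le\beta_2(\|x\|)$. One choice is $\beta_1(s)=\min\{\alpha_1(s/2),s^2/(8\lambda^2)\}$ and $\beta_2=\alpha_2$. In [7], $V$ and $\beta_j$ are written $L_\lambda$ and ${}^\lambda\alpha_j$.

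**Definition 3.** Given $R>0$, put $\bar V:=\sup_{\mathcal B_R}V$. A number $R^*$ is an *overshoot radius* for $R$ if $V(x)\le\bar V$ implies $\|x\|\le R^*$.

Necessarily $R^*\ge R$. The value $\beta_1^{-1}(\beta_2(R))$, used in the proof in [7], is always an overshoot radius.

**Definition 4.** A *radial growth bound* is a locally Lipschitz function $\rho:\mathbb R_+\to\mathbb R_+$ with

$$
\langle x,f(x,u)\rangle+\|\sigma(x,u)^\top x\|\bar Z\le\rho(\|x\|)\|x\|\qquad\text{for all }x,u.
$$

Its *radial forecast* $y(s;t)$ is the maximal solution of $\dot y=\rho(y)$, $y(0)=s$.

Put

$$
M(b,z):=\bar f(b)+\bar\sigma(b)z,\qquad \Delta(s):=\lambda\sqrt{2\alpha_2(s)}.
$$

Radial growth bounds exist, for example $\rho(s)=\int_s^{s+1}M(b,\bar Z)\,db$, and we fix an arbitrary one. All error terms are collected in the function

$$
\begin{aligned}
\nu(s,b,z):={}&\eta+2\Delta(s)\,\mathrm{Lip}_L(s+\Delta(s))\,\mathrm{Lip}_f(s+\Delta(s))\\
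&+\frac{\Delta(s)}{\lambda^2}\Big(\frac\delta2\,\mathrm{Lip}_f(b)M(b,z)+\bar\sigma(b)z\Big)+\frac{\delta M(b,\bar Z)^2}{2\lambda^2},
\end{aligned}\tag{5}
$$

where $\eta\ge0$ is the optimization error.

**Definition 5.** The *attraction function* and the *mean attraction function* are

$$
\tilde r(s):=\alpha_3^{-1}\big(\nu(s,y(s;\delta),\bar Z)\big)+\Delta(s),\qquad
\hat r(r):=\breve\alpha_3^{-1}\big(\nu(r,r,\bar\mu)\big)+\Delta(r). \tag{6}
$$

The first is defined wherever $y(s;\delta)$ is. In the second, the envelope is taken over $[0,r]$.

Both envelopes of a function $\alpha\in\mathcal K_\infty$ over $[0,r]$ are increasing homeomorphisms of $[0,r]$ onto $[0,\alpha(r)]$. We extend these envelopes and their inverses by constants to the right of their domains. No extension is specified in [7], and any other non-decreasing one can only enlarge the radius in (C3) below.

## III. Main theorem

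**Theorem 1** (cf. [7, Theorem 1]). *Suppose that system (1) satisfies the following.*

- **(A1)** *The bounds (3) hold.*
- **(A2)** *$L$ is a control Lyapunov function.*
- **(A3)** *For each $x$ there is a minimizer $p$ in (4) such that, with $\zeta=(x-p)/\lambda^2$,*
$$\langle\zeta,f(p,\mu(x))\rangle\le\inf_{u\in\mathbb U}\langle\zeta,f(p,u)\rangle+\eta .$$
- **(A4)** *For some $R>0$, an overshoot radius $R^*$ for $R$, and an integer $i\ge1$, the number $y(\circ^i\tilde r(R^*);\delta)$ is defined and is at most $R$.*

*Then, for $x_0\in\mathcal B_R$, a global solution exists if each $\sigma(\cdot,u)$ is continuous, and it is unique if each $\sigma(\cdot,u)$ is locally Lipschitz. Without either condition on $\sigma$, (C1) holds, and every global solution satisfies (C2) and (C3).*

- **(C1)** *The sequence $r_l:=\circ^l\tilde r(R)$ converges to a limit $r^*$.*
- **(C2)** *The origin is semi-asymptotically stable in probability in $R$ until*
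$$r:=\beta_1^{-1}\big(\beta_2(y(r^*;\delta))\big).$$
- **(C3)** *With envelopes over $[0,r]$, the origin is semi-asymptotically stable on average in $R$ until*
$$\bar r:=\breve\beta_1^{-1}\Big(\hat\beta_2\big(\hat r(r)+\delta M(r,\bar\mu)\big)\Big).$$

**Corollary 1.** *Under (A1)–(A4), any $r_l$ may be used in place of $r^*$ in (C2) and (C3).*

*Remark 1.* The function $\tilde r$ and the radius $r$ are exactly those of [7]. In the mean attraction function of [7], the last term of (5) is replaced by

$$
\frac{2\delta}{\lambda^2}\big(M(r,\bar Z)^2+\tilde\sigma^2\bar\sigma(r)^2\big),
$$

where $\tilde\sigma^2$ bounds the variance of $\|Z_t\|$. This is at least four times our term, so (C3) implies the original claim.

*Remark 2.* We read two misprints in [7] as its appendix does. The distance defining the minimizer in (A3) is squared, and the symbol $a$ in the mean attraction function is $\lambda$.

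## IV. The two corrections

### A. The overshoot radius

The statement in [7] sets $R^*=\varphi(R)$ with $\varphi:=\alpha_1^{-1}\circ\alpha_2$, whereas its proof sets $R^*=\beta_1^{-1}(\beta_2(R))$. Theorem 1 always covers the second value.

It also covers the first whenever $\varphi(s)-s\le\varphi(R)-R$ on $[0,R]$, for instance when $\alpha_1$ and $\alpha_2$ are multiples of the same power. To see this, let $V(x)\le\bar V$, let $p$ be a minimizer in (4), and put $q=\|x-p\|$. Since $\bar V\le R^2/(2\lambda^2)$, we have $q\le R$. Every point of $\mathcal B_R$ lies within distance $q$ of $\mathcal B_{R-q}$, so

$$
\alpha_1(\|p\|)+\frac{q^2}{2\lambda^2}\le\bar V\le\alpha_2(R-q)+\frac{q^2}{2\lambda^2}.
$$

Hence $\|x\|\le\varphi(R-q)+q\le\varphi(R)$.

In general, however, (C2) and (C3) are false with $R^*=\varphi(R)$.

**Example 1.** Let $\chi$ be a smooth function on $\mathbb R^2$, compactly supported in $\{0<\|x\|<1\}$ and equal to $-x_1$ near $(0,4/5)$. For small $\kappa>0$ take

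$$
L(x)=\tfrac12\|x\|^2+\kappa\chi(x),\qquad f(x,u)=u,\qquad \mathbb U=[-1,1]\times[-\tfrac\kappa4,\tfrac\kappa4],\qquad \lambda=\tfrac12,\qquad\eta=0 .
$$

Then $\nabla^2L\succeq I/2$, so $\langle\nabla L(x),x\rangle\ge\|x\|^2/2$. Thus (2) holds with $\alpha_3(s)=\kappa s/8$ and with $\alpha_1(s),\alpha_2(s)$ the minimum and maximum of $L$ on the circle of radius $s$. For $R=1$ we get $\varphi(R)=1$.

Let $\sigma(x,u)=\psi(\|x\|)x$, where $\psi$ is Lipschitz and non-decreasing, vanishes on $[0,1+\kappa^2/8]$, and equals $3$ on $[1+\kappa^2/4,\infty)$. Let $Z_t=0$ for $t<\kappa$ and $Z_t=1$ afterwards. Take $\bar Z=1$, $\bar f=2$, $\mathrm{Lip}_f=0$, $\bar\sigma(s)=s\psi(s)$ and $\rho=2+\bar\sigma$. For small $\delta$ we have $y(s;\delta)=s+2\delta$ on $[0,1]$ and $\tilde r(1)=\frac12+64\delta/\kappa$. So the inequality in (A4) holds with $R^*=\varphi(1)$ and $i=1$.

Now consider $x=(t,1-\kappa t/4)$ with $0\le t<\kappa$. The unique minimizer in (4) is $p=(4x+(\kappa,0))/5$, so $\zeta=\frac45(x-(\kappa,0))$, and (A3) forces $\mu(x)=(1,-\kappa/4)$. The solution from $(0,1)$ therefore follows this segment and reaches $\|X_\kappa\|=1+\kappa^2/4$. From then on $\frac{d}{dt}\|X_t\|\ge3\|X_t\|-2\ge1$, so $\|X_t\|\to\infty$.

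### B. Existence and uniqueness

The statement in [7] asserts existence and uniqueness, although (A1) only bounds the size of $\sigma$.

**Example 2.** In one dimension take $f=-x$, $L=x^2/2$, $\eta=0$, $R=R^*=1$, $\rho\equiv1$, $Z_t\equiv\bar Z\in(0,1]$ and $x_0=0$. If $\sigma=\sqrt{|x|}$, both $0$ and $\bar Z^2(1-e^{-t/2})^2$ are solutions. If $\sigma=-1$ for $x\ge0$ and $\sigma=1$ for $x<0$, there is no solution: $|X_t|$ would decrease wherever it is positive, forcing $X\equiv0$, which does not solve (1). In both cases (A1)–(A4) hold once $\lambda$, and then $\delta$ and $\bar Z$, are chosen small.

## V. Conclusion

The almost sure and mean bounds of [7] follow from the same two facts about a sampling interval. If the sampled state is large, the inf-convolution decreases. If the sampled state is small, the inf-convolution stays small. One scalar recursion turns these facts into either bound.

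## Appendix

Assume (A1)–(A4), let $x_0\in\mathcal B_R$, and abbreviate $y(s):=y(s;\delta)$.

### A. Preliminaries

*1) Radial forecast.* Solutions of $\dot y=\rho(y)$ are non-decreasing in time, do not cross, and depend continuously on their initial values. Hence $y(\cdot)$ is continuous and non-decreasing, $y(s)\ge s$, and its domain is an interval, which contains $[0,R^*]$ by (A4).

Let $s=\|X_{k\delta}\|\le R^*$. For as long as the solution exists,

$$
\|X_{k\delta+\tau}\|\le y(s),\qquad 0\le\tau\le\delta. \tag{7}
$$

Indeed, $\frac d{dt}\|X_t\|\le\rho(\|X_t\|)$ at almost every $t$ with $X_t\ne0$. So $e(\tau):=(\|X_{k\delta+\tau}\|-y(s;\tau))_+$ satisfies $e(0)=0$ and $\dot e\le Ce$ almost everywhere, where $C$ is a local Lipschitz constant of $\rho$. Grönwall's inequality gives $e=0$.

*2) Iterates of the attraction function.* The function $\tilde r$ is non-decreasing. Put $R_l:=\circ^l\tilde r(R^*)$. By (A4),

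$$R_i\le y(R_i)\le R\le R^*.$$

If $R_1>R^*$, monotonicity would give $R_i>R^*$. So $R_1\le R^*$, the function $\tilde r$ maps $[0,R^*]$ into itself, and $R_l$ decreases to a limit $r^*$. Applying $\circ^l\tilde r$ to $R_i\le R\le R^*$ gives $R_{l+i}\le r_l\le R_l$. Therefore

$$
r^*\le r_l\to r^*,\qquad y(r^*)\le R. \tag{8}
$$

If $s\le R^*$ and $s\le\tilde r(s)$, then $s\le R_l$ for every $l$ by induction, so $s\le r^*$. In other words,

$$
\tilde r(s)<s\qquad\text{for } r^*<s\le R^*. \tag{9}
$$

### B. Decay

**Lemma 1.** *Suppose that $\|X_{k\delta}\|\le s$, and that $\|X_t\|\le b$ and $\mathbb E\|Z_t\|\le z$ on $[k\delta,(k+1)\delta]$, where $s,b,z$ are constants. Then, for $0\le\tau\le\delta$,*

$$
\mathbb E V(X_{k\delta+\tau})\le \mathbb E V(X_{k\delta})+\tau\Big(\nu(s,b,z)-\mathbb E\,\alpha_3\big((\|X_{k\delta}\|-\Delta(s))_+\big)\Big).
$$

*Proof.* Fix a path. Write $x=X_{k\delta}$, $u=\mu(x)$, $F_t=X_{k\delta+t}-x$ and $\Delta=\Delta(s)$, and take $p,\zeta$ from (A3).

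Comparing the minimizer $p$ with the candidate $x$ in (4) gives

$$\|x-p\|^2\le2\lambda^2(L(x)-L(p))\le\Delta^2.$$

Hence $\|\zeta\|\le\Delta/\lambda^2$ and $\|\zeta\|\|x-p\|\le2(L(x)-L(p))\le2\Delta\,\mathrm{Lip}_L(s+\Delta)$.

Comparing $p$ with $p+\theta w$ gives

$$L(p+\theta w)-L(p)\ge\theta\langle\zeta,w\rangle-\frac{\theta^2\|w\|^2}{2\lambda^2},$$

so $\langle\zeta,w\rangle\le\mathcal D_wL(p)$ for all $w$. A linear function has the same infimum over a set as over its closed convex hull. Thus (2) and (A3) yield $\langle\zeta,f(p,u)\rangle\le\eta-\alpha_3(\|p\|)$. Passing from $p$ to $x$,

$$
\langle\zeta,f(x,u)\rangle\le\eta-\alpha_3\big((\|x\|-\Delta)_+\big)+2\Delta\,\mathrm{Lip}_L(s+\Delta)\,\mathrm{Lip}_f(s+\Delta). \tag{10}
$$

Next, use $p$ as a candidate in (4) at the point $x+F_\tau$, and then use (1):

$$
\begin{aligned}
V(x+F_\tau)-V(x)&\le\langle\zeta,F_\tau\rangle+\frac{\|F_\tau\|^2}{2\lambda^2}\\
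&\le\tau\langle\zeta,f(x,u)\rangle+\frac{\Delta}{\lambda^2}\int_0^\tau\big(\mathrm{Lip}_f(b)\|F_t\|+\bar\sigma(b)\|Z_{k\delta+t}\|\big)\,dt+\frac{\|F_\tau\|^2}{2\lambda^2}.
\end{aligned}\tag{11}
$$

Since $\|\dot X_t\|\le M(b,\|Z_t\|)$, we also have

$$
\|F_t\|\le tM(b,\bar Z),\qquad \mathbb E\|F_t\|\le tM(b,z). \tag{12}
$$

Insert (10) into (11). This eliminates $p$, $\zeta$ and $u$, so their measurability plays no role. Taking expectations and using (12) and $\tau^2\le\tau\delta$ gives exactly the terms of (5). ∎

**Lemma 2.** *Let $g,h:[0,S]\to\mathbb R$ be upper semicontinuous, and let $c_0$ be such that $h(s)>c_0$ implies $g(s)<0$. Suppose that $v:\mathbb R_+\to\mathbb R$ and $s_0,s_1,\ldots\in[0,S]$ satisfy*

$$
v(k\delta+\tau)\le\min\{v(k\delta)+\tau g(s_k),\ h(s_k)\},\qquad k\ge0,\quad 0\le\tau\le\delta. \tag{13}
$$

*Then for each $c>c_0$ there is $\gamma>0$, depending only on $g,h,c$, such that*

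$$v(t)\le\max\{c,\ v(0)-\gamma t\}\qquad\text{for all }t\ge0.$$

*Proof.* The set $\{h\ge c\}$ is compact and $g$ is negative on it, so $g\le-\gamma$ there for some $\gamma>0$. Use the first bound in (13) if $s_k$ lies in this set, and the second otherwise. In both cases $v(k\delta+\tau)\le\max\{c,\ v(k\delta)-\gamma\tau\}$. The claim follows by induction on $k$. ∎

### C. Semi-asymptotic stability in probability

Fix a path, and put $v(t)=V(X_t)$ and $s_k=\|X_{k\delta}\|$. On $[0,R^*]$ define

$$
g(s)=\nu(s,y(s),\bar Z)-\alpha_3\big((s-\Delta(s))_+\big),\qquad h(s)=\beta_2(y(s)).
$$

The function $h$ is continuous and non-decreasing. The first term of $g$ is non-decreasing and right-continuous, so $g$ is upper semicontinuous. By (6) and (9), $g<0$ on $(r^*,R^*]$.

A single path is a deterministic process, so Lemma 1 applies to it with $z=\bar Z$. Taking $s=s_k$ and $b=y(s_k)$, and using (7), we obtain (13) for every $k$ with $s_k\le R^*$.

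This last condition always holds. We have $v(0)\le\bar V$. If $v(k\delta)\le\bar V$, then $s_k\le R^*$ by Definition 3, and $v\le\bar V$ on all of $[k\delta,(k+1)\delta]$:

- if $s_k>r^*$, because $g(s_k)<0$;
- if $s_k\le r^*$, because $\|X_t\|\le y(r^*)\le R$ by (7) and (8).

Now let $b>r$. Apply Lemma 2 with $c_0=h(r^*)=\beta_1(r)$ and $c=\beta_1(b)$. It gives $\beta_1(\|X_t\|)\le\max\{\beta_1(b),\bar V-\gamma t\}$, with the same $\gamma$ for all paths. Consequently, on every path,

$$
\|X_t\|\le b\qquad\text{for all }t\ge T_b:=\bar V/\gamma. \tag{14}
$$

### D. Semi-asymptotic stability on average

Fix $b>r$, and move the time origin to a sampling time beyond $T_b$, so that $\|X_t\|\le b$ throughout. All envelopes remain over $[0,r]$. Put

$$\xi_t=\min\{\|X_t\|,r\},\qquad v(t)=\mathbb EV(X_t),\qquad s_k=\mathbb E\,\xi_{k\delta},$$

and define

$$
g_b(s)=\nu(b,b,\bar\mu)-\breve\alpha_3\big((s-\Delta(b))_+\big),\qquad
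h_b(s)=\hat\beta_2\big(s+\delta M(b,\bar\mu)\big)+\beta_2(b)-\beta_2(r).
$$

We check (13) for $g_b$ and $h_b$, with $S=r$. The first bound follows from Lemma 1 with $s=b$ and $z=\bar\mu$, together with Jensen's inequality for $s\mapsto\breve\alpha_3((s-\Delta(b))_+)$, which is convex on $[0,r]$. For the second, note that $\beta_1(\xi_t)\le V(X_t)\le\beta_2(\xi_t)+\beta_2(b)-\beta_2(r)$. Jensen's inequality gives

$$
\breve\beta_1(\mathbb E\,\xi_t)\le v(t)\le\hat\beta_2(\mathbb E\,\xi_t)+\beta_2(b)-\beta_2(r). \tag{15}
$$

By (12), $\mathbb E\,\xi_{k\delta+\tau}\le s_k+\delta M(b,\bar\mu)$, and so $v(k\delta+\tau)\le h_b(s_k)$.

Both functions are continuous, $h_b$ is non-decreasing, and $g_b(s)<0$ for every $s\in[0,r]$ that exceeds

$$a_b:=\breve\alpha_3^{-1}\big(\nu(b,b,\bar\mu)\big)+\Delta(b).$$

Lemma 2 with $c_0=h_b(a_b)$ therefore gives $\limsup_{t\to\infty}v(t)\le h_b(a_b)$. Since $\|X_t\|\le\xi_t+b-r$, the left side of (15) yields

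$$
\limsup_{t\to\infty}\mathbb E\|X_t\|\le\breve\beta_1^{-1}\big(h_b(a_b)\big)+b-r. \tag{16}
$$

### E. Proof of Theorem 1

Claim (C1) is contained in (8). Claim (C2) follows from (14), since $b>r$ is arbitrary. For (C3), let $b\downarrow r$ in (16). By right-continuity of the bounds (3), $a_b\to\hat r(r)$ and $M(b,\bar\mu)\to M(r,\bar\mu)$, so the right side of (16) tends to $\bar r$.

For existence and uniqueness we use Carathéodory's theorem [9, Section I.5]. If the right side of an ordinary differential equation is measurable in $t$, continuous in $x$ and bounded on compact sets, then a local solution exists and can be continued while it stays bounded. It is unique if the right side is also locally Lipschitz in $x$, uniformly in $t$.

Under the stated conditions on $\sigma$, this applies on each sampling interval, where the control is constant. If $\|X_{k\delta}\|\le R^*$, the bound (7) lets the solution be continued to time $(k+1)\delta$. The induction in Appendix C then gives $\|X_{(k+1)\delta}\|\le R^*$. Hence the solution is global. ∎

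*Proof of Corollary 1.* By (8), replacing $r^*$ by $r_l$ can only increase $r$. Claims (C2) and (C3) were deduced solely from the validity of (14) for all $b>r$, and this persists when $r$ increases. ∎

## References

[1] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983, pp. 181–191.

[2] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, no. 10, pp. 1394–1407, 1997.

[3] C. M. Kellett, H. Shim, and A. R. Teel, "Further results on robustness of (possibly discontinuous) sample and hold feedback," *IEEE Trans. Autom. Control*, vol. 49, no. 7, pp. 1081–1089, 2004.

[4] P. Osinenko, L. Beckenbach, and S. Streif, "Practical sample-and-hold stabilization of nonlinear systems under approximate optimizers," *IEEE Control Syst. Lett.*, vol. 2, no. 4, pp. 569–574, 2018.

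[5] P. Schmidt, P. Osinenko, and S. Streif, "On inf-convolution-based robust practical stabilization under computational uncertainty," *IEEE Trans. Autom. Control*, 2021.

[6] P. Osinenko and G. Yaremenko, "On stochastic stabilization of sampled systems," in *Proc. IEEE Conf. Decision and Control*, 2021; arXiv:2105.07152.

[7] P. Osinenko, G. Yaremenko, and G. Malaniya, "On stochastic stabilization via non-smooth control Lyapunov functions," arXiv:2205.13409, 2022; *IEEE Trans. Autom. Control*, pp. 4925–4931, 2023. All numbering and comments in this paper refer to the arXiv version.

[8] N. Noroozi, R. Geiselhart, L. Grüne, B. S. Rüffer, and F. R. Wirth, "Non-conservative discrete-time ISS small-gain conditions for closed sets," arXiv:1612.03710, 2016.

[9] J. K. Hale, *Ordinary Differential Equations*, 2nd ed., Krieger, 1980.
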